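# Approximating Vertex Elimination: A Linear Threshold for Separators of Fixed Size, and Polynomial Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Jacobian can be computed by eliminating the internal vertices of a directed acyclic graph. Optimal Vertex Elimination asks for the cheapest order of eliminations, and Minimum Edge Count asks for the sparsest graph that eliminations can produce. Crane et al. gave an $O(k^2)$-approximation for the first problem, where $k$ is the size of a source-sink separator in the underlying undirected graph. They also proved both problems APX-hard, and left open whether constant-factor approximations exist.

We show that, unless P = NP, the best polynomial-time ratio for Optimal Vertex Elimination is $\Theta(k)$ for fixed $k$, with absolute constants. The lower bound holds with $k$ sources and $k$ sinks, so the guarantees of the forward and reverse modes are optimal up to a constant factor. For unbounded $k$ we obtain ratio $O(k^{4/3})$, and ratio $4k$ whenever at least $k^2/2$ edges have an internal endpoint. On $n$-vertex graphs of unrestricted degree, we prove that the two problems are NP-hard to approximate within $n^{1/3-\varepsilon}$ and $n^{1/4-\varepsilon}$, respectively.

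## 1 Introduction.

Algorithmic differentiation (AD) represents a numerical program by a directed acyclic graph (DAG) $D=(V=S\uplus I\uplus T,E)$ [1, 8]. The sources $S$ are the inputs, the sinks $T$ are the outputs, and each internal vertex in $I$ has both an in-neighbor and an out-neighbor. Edges carry local partial derivatives. An entry of the Jacobian is a sum, over source-sink paths, of products of these derivatives.

To *eliminate* $v\in I$, we join each in-neighbor of $v$ to each out-neighbor and remove $v$. This preserves the Jacobian at a *cost* of $|N^-(v)|\cdot|N^+(v)|$ multiplications. A sequence of eliminations is *total* if it removes all of $I$. The forward and reverse modes of AD are the total sequences that follow a topological order and its reverse. The search for a cheapest sequence goes back to Griewank and Reese [7].

> **Optimal Vertex Elimination**
>
> *Input:* A DAG $D=(S\uplus I\uplus T,E)$.
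>
> *Problem:* Eliminate all of $I$ at the least possible total cost, denoted $\mathrm{OPT}(D)$.

The graph $D_X$ left after eliminating a set $X\subseteq I$ does not depend on the order [2]. A second objective, motivated by Jacobian scarcity [6], is to make this graph small.

> **Minimum Edge Count**
>
> *Input:* A DAG $D=(S\uplus I\uplus T,E)$.
>
> *Problem:* Choose $X\subseteq I$ so that $D_X$ has as few edges as possible.

Bentert et al. [2] proved both problems NP-complete. The closest work to ours is that of Crane et al. [4], who showed that forward and reverse mode have approximation ratios $2|S|$ and $2|T|$. Given a set of $k$ vertices separating $S$ from $T$ in the underlying undirected graph, their algorithm MiddleOut has ratio $O(k^2)$. This improves to $3k$ if the separator is convex and independent. They asked whether the quadratic analysis can be sharpened for minimum separators. They also proved both problems APX-hard and left the existence of constant-factor approximations open.

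In Section 2 we show that MiddleOut remains quadratic on minimum separators, and that changing its last phase does better. The new ratio is $4k$ if at least $k^2/2$ edges have an internal endpoint. This yields a polynomial-time $4k$-approximation for every fixed $k$, and an $O(k^{4/3})$-approximation when $k$ is unbounded.

In Section 3 we prove a matching lower bound. For every fixed $k$, a ratio below $ck$ is impossible unless P = NP, where $c>0$ is an absolute constant. This holds even when $|S|=|T|=k$.

In Section 4 we prove NP-hardness of approximation within $n^{1/3-\varepsilon}$ for Optimal Vertex Elimination and within $n^{1/4-\varepsilon}$ for Minimum Edge Count, where $n=|V|$. Our hard instances have large degrees, whereas the APX-hardness results of [4] hold for bounded degree.

We use the following *path rule* throughout [4, Observation 2.5]. For $u,w\notin X$, the pair $(u,w)$ is an edge of $D_X$ exactly when $D$ has a path from $u$ to $w$ whose interior lies in $X$. A triple $(u,v,w)$ is a *multiplication* of a sequence if $u$ is an in-neighbor and $w$ an out-neighbor of $v$ when $v$ is eliminated. The cost of a sequence is its number of multiplications.

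## 2 Eliminating a Separator from Both Ends.

Isolated vertices and edges from $S$ to $T$ never affect costs, so in this section we assume they have been deleted. Let $m=|E|$. For $v\in I$, let $S_v$ be the set of sources that reach $v$, and $T_v$ the set of sinks that $v$ reaches. Proofs for this section are in Appendix A.1.

**Lemma 2.1** ([4, Lemmas 2.2, 3.1 and 3.3]). *We have $\mathrm{OPT}(D)\ge m/2$, and $\mathrm{OPT}(D)\ge |S_v||T_v|$ for every $v\in I$. Forward mode costs at most $|S|\,m$.*

A *separator* is a set $C\subseteq V$ such that no component of the underlying undirected graph of $D-C$ contains both a source and a sink. For example, $S$ is a separator. A minimum separator can be found by a maximum flow computation.

MiddleOut first eliminates $I\setminus C$, moving away from $C$, and then eliminates $C\cap I$ in topological order. This last phase can be expensive even when $C$ is as small as possible.

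**Proposition 2.2.** *For every $k\ge4$ there is a DAG with $m\ge k^2/2$ and a minimum separator of size $k$ on which MiddleOut has ratio $\Omega(k^2)$.*

We keep the first phase of MiddleOut. Within the separator, we apply the classical rule for choosing a mode [8] to each vertex separately: go forward if it has fewer sources than sinks, and backward otherwise.

> **Algorithm 2.1** BothEnds$(D,C)$
>
> 1. Let $L$ be the set of internal vertices in those components of $D-C$ that contain a source. Let $R=I\setminus(C\cup L)$.
> 2. Eliminate $L$ in reverse topological order, then $R$ in topological order.
> 3. Eliminate $C_1=\{v\in C\cap I:|S_v|\le|T_v|\}$ in topological order.
> 4. Eliminate $C_2=(C\cap I)\setminus C_1$ in reverse topological order.

**Theorem 2.3.** *If $C$ is a separator of size $k$, then BothEnds$(D,C)$ costs at most*
$$3k\cdot\mathrm{OPT}(D)+\tfrac12k^2\sqrt{\mathrm{OPT}(D)}.$$
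*Consequently:*

1. *BothEnds has ratio at most $4k$ when $m\ge k^2/2$.*
2. *The cheaper of BothEnds and forward mode always has ratio at most $3k+k^{4/3}$.*
3. *For every fixed $k$, there is a polynomial-time $4k$-approximation on DAGs with a separator of size at most $k$.*

## 3 A Linear Lower Bound.

We now show that linear dependence on $k$ is unavoidable. Proofs for this section are in Appendix A.2.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $k$. Unless P = NP, no polynomial-time algorithm for Optimal Vertex Elimination has ratio less than $ck$ on DAGs with $k$ sources and $k$ sinks.*

Since $S$ is a separator, this matches Theorem 2.3(3) up to a constant factor. It also matches the ratios $2|S|$ and $2|T|$ of the two standard modes.

### 3.1 An Ordering Problem.

The NP-hardness proof in [2] uses the fact that a cycle of precedences cannot be satisfied. We build an intermediate problem around the same fact.

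An instance has two disjoint sets $P,Q$ of *items*, two *anchors* $p_0\in P$ and $q_0\in Q$, and $r$ *constraints*. A constraint is a tuple $(p,q,p',q')\in P\times Q\times P\times Q$. A linear order $\prec$ of the items satisfies it if
$$q\prec p\qquad\text{or}\qquad p'\prec q'.$$
The order is *admissible* if it begins with $p_0,q_0$.

**Lemma 3.2.** *For some constant $\delta>0$, it is NP-hard to distinguish instances in which an admissible order satisfies all constraints from instances in which every admissible order violates at least $\delta r$ constraints. This holds for instances with $O(r)$ items and the following properties.*

1. *A coloring $\chi:P\cup Q\to\{0,1\}$ is given, with $\chi(p)=\chi(q')\ne\chi(q)=\chi(p')$ in every constraint.*
2. *Each pair in $P\times Q$ occurs as $(p,q)$ or $(p',q')$ in at most five constraints.*
3. *The anchor $p_0$ occurs only as a first entry, and $q_0$ only as a last entry.*

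We call the two kinds of instances *satisfiable* and *far from satisfiable*.

### 3.2 The Reduction.

We need sparse networks that remain well connected after many vertices are deleted. They descend from the grates of Valiant [10], which Schnitger [9] constructed with linear size. We use the following stronger form.

**Lemma 3.3** (Blocki and Cinkoske [3, Theorem 3]). *For every $k$ there is a DAG with $O(k)$ vertices and edges, $k$ designated inputs and $k$ designated outputs, with the following property. After any $j\le k$ vertices are deleted, there remain $k-j$ inputs and $k-j$ outputs such that each of these inputs reaches each of these outputs.*

Fix such a DAG, discard the vertices lying on no input-output path, and call the result the *mixer*. Number its inputs and its outputs by $[k]=\{1,\dots,k\}$. As $k$ is fixed, the reduction needs only the existence of the mixer.

**Construction:** Take an instance from Lemma 3.2. We index the parts of a DAG $D_0$ by tuples $z=(a_0,b_0,a_1,b_1)\in[k]^4$. Each part depends on only some coordinates of $z$, so different tuples share parts.

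For each item $y$ of color $i$, create one group of $k$ numbered vertices for each value of $(a_i,b_i)$. Write $y^z$ for the group selected by $z$. Add $k$ sources, each with an edge to every item vertex, and $k$ sinks, each with an edge from every item vertex.

For each constraint $\gamma=(p,q,p',q')$, let $i=\chi(p)$. Create one copy of the mixer for each value of $(a_i,b_i,a_{1-i})$; these are the *$A$-copies* of $\gamma$. Create another for each value of $(a_i,b_i,b_{1-i})$; these are its *$B$-copies*. Write $A_\gamma^z$ and $B_\gamma^z$ for the copies selected by $z$.

For every $z$, add the following edges, ignoring duplicates:

- number-preserving matchings from $p^z$ to the inputs of $A_\gamma^z$, and from the outputs of $A_\gamma^z$ to $q^z$;
- number-preserving matchings from $p'^z$ to the inputs of $B_\gamma^z$, and from the outputs of $B_\gamma^z$ to $q'^z$;
- all edges from the outputs of $A_\gamma^z$ to the inputs of $B_\gamma^z$.

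Finally, obtain $D$ from $D_0$ by eliminating the vertices of $p_0$ and then those of $q_0$. Call a total sequence of $D_0$ *anchored* if it begins in this way. Removing this prefix from the anchored sequences gives exactly the total sequences of $D$.

The idea is as follows. Each constraint has $k^6$ edges between its $A$-copies and $B$-copies, and we wish to avoid paying $k$ for each of them. We can merge these edges cheaply by eliminating the $A$-copies before $p$. Doing so joins all of $p$ to all of $q$, which creates another $k^6$ edges unless $q$ is already gone. The symmetric option is to eliminate the $B$-copies before $q'$, and it requires $p'$ to be gone.

The implied constants below are independent of $k$ and $r$.

**Claim 3.4.** *Eliminating the anchors in $D_0$ costs $O(rk^6)$. If the instance is satisfiable, then $D_0$ has an anchored sequence of cost $O(rk^6)$.*

An arbitrary sequence may interleave the vertices of different items, so we extract orders from medians. The *median* of $y^z$ is the $\lceil k/2\rceil$-th vertex of that group to be eliminated. Let $\prec_z$ order the items by the elimination times of these medians.

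**Claim 3.5.** *Fix a total sequence of $D_0$. If $\prec_z$ violates $\gamma=(p,q,p',q')$, then one of the sets*
$$S\times p^z\times q^z,\qquad p'^z\times q'^z\times T,\qquad S\times A_\gamma^z\times B_\gamma^z,\qquad A_\gamma^z\times B_\gamma^z\times T$$
*contains at least $k^3/64$ multiplications.*

Summing over $z$ and $\gamma$ gives cost $\Omega(rk^7)$ when the instance is far from satisfiable. Comparing this with Claim 3.4 proves Theorem 3.1.

## 4 Polynomial Lower Bounds.

For bounds in terms of $n$, we enlarge a small DAG by replacing each node with a block of vertices. Proofs for this section are in Appendix A.3.

A *template* is a DAG $H$ in which each node $X$ carries a set $\kappa(X)$ of binary coordinates. Its *blow-up* has one vertex for each node $X$ and each assignment to $\kappa(X)$; these vertices form the *block* of $X$. For every edge $X\to Y$ of $H$, we join a vertex of the block of $X$ to a vertex of the block of $Y$ if they agree on $\kappa(X)\cap\kappa(Y)$.

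We group coordinates into disjoint *words* of $h$ bits and put $N=2^h$. An edge or multiplication arising in $H$ is *heavy* if its nodes together carry at least $5h$ distinct coordinates.

An assignment $\omega$ to all coordinates selects one vertex from each block, and hence a copy of $H$. Every sequence or set of eliminations in the blow-up induces one in this copy. A standard averaging argument gives the next lemma. It plays the role that the false-twin rule of [2] plays when all connections are complete.

**Lemma 4.1.** *If a total sequence of the blow-up induces a heavy multiplication in $H$ for every $\omega$, then it costs at least $N^5$. If a set of eliminations leaves a heavy edge in $H$ for every $\omega$, then it leaves at least $N^5$ edges in the blow-up.*

### 4.1 Optimal Vertex Elimination.

Allowing many sources and sinks lets us express a constraint with fewer vertices.

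**Construction:** Take an instance from Lemma 3.2. Create a source node $s$ and a sink node $t$, each with its own word. Each item $y$ is a node with its own word $x_y$ and edges $s\to y\to t$.

For each constraint $\gamma=(p,q,p',q')$, take fresh words $e,f,e',f'$. Create private nodes $a,b,s_\gamma,t_\gamma$ and $A_j,B_j$ for $0\le j\le h$, with
$$\begin{aligned}
\kappa(a)&=x_p\cup e, &\kappa(A_j)&=\kappa(a)\cup\{\text{first $j$ bits of }x_q\}\cup\{\text{last $h-j$ bits of }f\},\\
\kappa(b)&=x_{q'}\cup e', &\kappa(B_j)&=\kappa(b)\cup\{\text{first $j$ bits of }x_{p'}\}\cup\{\text{last $h-j$ bits of }f'\},
\end{aligned}$$
and $\kappa(s_\gamma)=\kappa(A_0)$, $\kappa(t_\gamma)=\kappa(B_0)$. Add the edges $s_\gamma\to A_0$ and $B_0\to t_\gamma$, and the paths
$$p\to a\to b\to q',\qquad a\to A_0\to\cdots\to A_h\to q,\qquad p'\to B_h\to\cdots\to B_0\to b.$$
The two long paths blow up into butterfly networks. Let $D_0$ be the blow-up. As before, obtain $D$ by eliminating the anchors.

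**Claim 4.2.** *Eliminating the anchors costs $O(rN^4)$. If the instance is satisfiable, then $D_0$ has an anchored sequence of cost $O(rhN^4)$. Otherwise every anchored sequence costs at least $N^5$.*

The graph has $O(rhN^3)$ vertices, which leads to the following bound.

**Theorem 4.3.** *For every fixed $\varepsilon\in(0,1/3)$, it is NP-hard to approximate Optimal Vertex Elimination within $n^{1/3-\varepsilon}$ on $n$-vertex DAGs.*

### 4.2 Minimum Edge Count.

Order plays no role in this problem, so we encode truth values by which blocks are kept.

**Construction:** Take a 3-CNF formula with $r$ clauses, each on three distinct variables. For every literal $\lambda$, take words $e_\lambda,u_\lambda,w_\lambda$ and create two source-sink paths
$$s_\lambda\to A_\lambda\to A'_\lambda\to t_\lambda,\qquad s'_\lambda\to B'_\lambda\to B_\lambda\to t'_\lambda.$$
Set $\kappa(A_\lambda)=e_\lambda\cup u_\lambda$ and $\kappa(B_\lambda)=e_{\neg\lambda}\cup w_\lambda$. In each of the lists $A_\lambda,A'_\lambda,t_\lambda$ and $B_\lambda,B'_\lambda,s'_\lambda$, a later node carries the words of its predecessor in the list and one fresh word. The nodes $s_\lambda$ and $t'_\lambda$ each carry a single fresh word. Add the *cross edges*
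$$A_\lambda\to B'_\lambda,\qquad A'_\lambda\to B_\lambda,\qquad A'_\lambda\to B'_{\neg\lambda}.$$
Each cross edge involves exactly five words.

To *guard* a triple $(A_\lambda,Y,B_\nu)$, where $Y$ has three words, add a node $G$ carrying $u_\lambda$ and two words of $Y$. Give it the edges $A_\lambda\to G$, $G\to Y$ and $G\to B_\nu$. We guard the following triples:

- $(A_\lambda,Y_\lambda,B_{\neg\lambda})$ for each literal $\lambda$, where $Y_\lambda$ is a new sink with three fresh words;
- $(A_{\neg\lambda_1},B'_{\lambda_2},B_{\neg\lambda_3})$ for each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, where the two words chosen from $B'_{\lambda_2}$ are those of $B_{\lambda_2}$.

Let $D$ be the blow-up. It has $O(rN^4)$ vertices.

**Claim 4.4.** *If the formula is satisfiable, then some $D_X$ has $O(rN^4)$ edges. Otherwise every $D_X$ has at least $N^5$ edges.*

**Theorem 4.5.** *For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to approximate Minimum Edge Count within $n^{1/4-\varepsilon}$ on $n$-vertex DAGs.*

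## 5 Conclusion

Assuming P ≠ NP, we have determined the approximability of Optimal Vertex Elimination for every fixed separator size, up to an absolute constant. Under the same assumption, neither problem has a constant-factor approximation on general DAGs.

Three gaps remain. For unbounded $k$ and $m=o(k^2)$, we do not know whether ratio $O(k)$ is achievable in polynomial time. For Optimal Vertex Elimination in terms of $n$, our lower bound $n^{1/3-\varepsilon}$ is far from the $O(n)$ ratio of forward mode. Finally, our reductions do not settle whether constant factors are achievable on DAGs of bounded degree.

## A Deferred Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 2.2.** Let $\ell=k-2$. Take vertices $c_1,\dots,c_\ell$ with edges $c_i\to c_j$ for all $i<j$, and $\ell^2$ sources with an edge to $c_1$. Add a source $s$, a sink $t$, and paths
$$s\to u_i\to t_i,\qquad s_i\to w_i\to t\qquad(0\le i\le\ell),$$
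where the $s_i$ are sources and the $t_i$ are sinks. For $i\ge1$, add $u_i\to c_i\to w_i$. Then $k^2/2\le m=O(k^2)$.

The set $C=\{s,t,c_1,\dots,c_\ell\}$ is a separator. It is minimum because the $k$ undirected paths $s\,u_0\,t_0$, $\;s_0\,w_0\,t$ and $s_i\,w_i\,c_i\,u_i\,t_i$ for $i\ge 1$ are disjoint.

Every internal vertex reaches at most two sinks, so reverse mode costs at most $2m=O(k^2)$. MiddleOut ends with $c_1,\dots,c_\ell$ in this order. At its turn, $c_i$ has at least $\ell^2$ in-neighbors and at least $\ell-i$ out-neighbors. The cost is therefore $\Omega(k^4)$. ∎

**Proof of Theorem 2.3.** Write $\mathrm{OPT}$ for $\mathrm{OPT}(D)$. During step 2 the set $C$ is intact, so each vertex outside $C$ has neighbors only in its own component of $D-C$ and in $C$.

When $v\in L$ is eliminated, it still has its original in-neighbors. Its component contains no sink, and its descendants in that component are gone. Its out-neighbors thus lie in $C$, and it costs at most $k\deg_D^-(v)$. Symmetrically, $v\in R$ costs at most $k\deg_D^+(v)$. No edge runs from $R$ to $L$, so no edge is counted twice. By Lemma 2.1, step 2 costs at most $km\le2k\cdot\mathrm{OPT}$.

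If $u$ reaches $v$, then $S_u\subseteq S_v$ and $T_u\supseteq T_v$. Hence, within $C\cap I$, the set $C_1$ is closed under ancestors and $C_2$ is closed under descendants.

Suppose $v\in C_1$ is eliminated while $j$ other internal vertices remain. Its in-neighbors lie in $S_v$, and it has at most $|T_v|+j$ out-neighbors. Since $|S_v|^2\le|S_v||T_v|\le\mathrm{OPT}$, its cost is at most
$$|S_v|\,(|T_v|+j)\le\mathrm{OPT}+j\sqrt{\mathrm{OPT}}.$$
The same bound holds for $v\in C_2$, with $S_v$ and $T_v$ exchanged. Summing over $0\le j<k$ proves the cost bound.

As $\mathrm{OPT}\ge m/2$, the ratio is at most $3k+k^2/\sqrt{2m}$. This gives (1), and it gives (2) when $2m\ge k^{4/3}$. When $2m<k^{4/3}$, forward mode has ratio at most $2|S|\le2m<k^{4/3}$.

For (3), run BothEnds on a minimum separator if $m\ge k^2/2$. Otherwise $|I|\le m<k^2/2$ is bounded by a constant, and we try all orders. ∎

### A.2 Proofs for Section 3

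**Proof of Lemma 3.2.** Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. Feige [5] proved that, for some $\eta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least an $\eta$ fraction of the clauses.

For each variable $x$, create $p_x\in P$ and $q_x\in Q$. Give $p_0$ and all $p_x$ color $0$, and give $q_0$ and all $q_x$ color $1$. We read $x$ as true when $q_x\prec p_x$.

For each clause, create private items $p_1,p_2,p_3\in P$ of color $1$ and $q_1,q_2,q_3\in Q$ of color $0$. Put $p_4=p_1$. Add two constraints for its $i$-th literal:

| Literal | First constraint | Second constraint |
|---|---|---|
| $x$ | $q_x\prec p_x$ or $p_i\prec q_i$ | $q_i\prec p_{i+1}$ or $p_x\prec q_0$ |
| $\neg x$ | $q_x\prec p_0$ or $p_i\prec q_i$ | $q_i\prec p_{i+1}$ or $p_x\prec q_x$ |

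Properties (1)–(3) can be read from the table.

In an admissible order, $p_x\prec q_0$ and $q_x\prec p_0$ are false. The two constraints of a literal therefore require both $p_i\prec q_i$ and $q_i\prec p_{i+1}$ if the literal is false. They require just one of these relations if it is true.

For a falsified clause, the six required relations form a cycle, so one of its six constraints is violated. We may thus take $\delta=\eta/6$.

Conversely, under a satisfying assignment each clause requires a proper subset of its cycle, and some order of its private items meets these requirements. Concatenate the anchors, the appropriately ordered pairs $\{p_x,q_x\}$, and these private orders. The result is admissible and satisfies every constraint. ∎

Reversing all edges of $D_0$ gives a construction of the same form. The roles of $P$ and $Q$ are exchanged, as are those of the $A$-copies and $B$-copies, and each constraint is read backwards. This is the symmetry used in the next two proofs.

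**Proof of Claim 3.4.** A vertex of an item in $P$ always has in-neighborhood $S$. Eliminating such an item therefore costs $k$ times the number of edges currently leaving it. In $D_0$, at most $k^4+rk^5$ edges leave $p_0$. The anchor $q_0$ is symmetric, and its neighborhoods are unaffected by the elimination of $p_0$. This proves the first assertion.

Now fix a satisfying admissible order. Call a constraint *left* if $q\prec p$, and *right* otherwise. A right constraint has $p'\prec q'$. Eliminate the items in the given order, and insert the mixers as follows.

- For a left constraint, eliminate its $A$-copies just before $p$, in reverse topological order. Eliminate its $B$-copies after all items, in topological order.
- For a right constraint, eliminate its $B$-copies just before $q'$, in topological order. Eliminate its $A$-copies after all items, in reverse topological order.

By property (3), no mixer is inserted before either anchor, so the sequence is anchored.

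Consider a left constraint. When its $A$-copies are eliminated, $q$ is gone, while $p$ and the $B$-copies are intact. Each vertex of an $A$-copy then has its original in-neighbors. Its out-neighbors are sinks or inputs of the $k$ adjacent $B$-copies, so there are at most $k+k^2$ of them. The original in-degrees sum to $O(k)$ in each of the $k^3$ copies. The cost is $O(k^6)$.

When the $B$-copies of this constraint are eliminated, each vertex has only sources as in-neighbors. Its out-neighbors are sinks and its original out-neighbors within the copy. Each copy costs $O(k^3)$, again giving $O(k^6)$ in total. Right constraints are symmetric.

It remains to count the edges leaving an item $y\in P$ at its turn. At most $k^4$ of them end in $T$. Each constraint containing $y$ contributes at most $k^5$ others:

- If $y=p$ and the constraint is right, the $A$-copies are intact. There are $k^4$ edges to their inputs.
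- If $y=p$ and the constraint is left, the $A$-copies and $q$ are gone, and the $B$-copies are intact. Each of the $k^3$ vertices of $y$ reaches only the $k^2$ inputs of the $B$-copies with the same $(a_i,b_i)$.
- If $y=p'$, the $B$-copies are intact in both cases. There are $k^5$ edges to their inputs.

The items in $P$ thus cost $O(rk^6)$ in total, and the same holds for $Q$ by symmetry. ∎

**Proof of Claim 3.5.** Write $A=A_\gamma^z$ and $B=B_\gamma^z$. *Time* $\tau$ is the moment after $\tau$ eliminations.

Let $F_A(\tau)$ be the set of vertices of $A$ that are present at time $\tau$ and have a path in $A$ to an output with all its other vertices eliminated. Let $F_B(\tau)$ be the set of vertices of $B$ that are present at time $\tau$ and have such a path from an input of $B$. Paths of length zero are allowed.

Both sets have size $k$ at time zero and are empty at the end. Let $\tau_A$ and $\tau_B$ be the first times at which their respective sizes are below $k/8$. We treat the case $\tau_A\le\tau_B$, using $p\prec_z q$. The opposite case is symmetric and uses $q'\prec_z p'$.

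An *$A$-path* consists of a vertex of $p^z$ followed by an input-output path of $A$. Its *peak* is the vertex on it that is eliminated last. Let $Z$ be the set of vertices of $A$ that are peaks of $A$-paths and are gone at time $\tau_A$.

*Case 1: $|Z|\ge k/8$.* Let $v\in Z$ be eliminated in step $\tau+1$. Then $\tau<\tau_A\le\tau_B$, so $|F_B(\tau)|\ge k/8$. At time $\tau$, all other vertices of some $A$-path through $v$ are gone. By the path rule, every source is an in-neighbor of $v$. Every output of $A$ is joined to every input of $B$, so every vertex of $F_B(\tau)$ is an out-neighbor of $v$. Summing over $Z$ gives at least $k^3/64$ multiplications in $S\times A\times B$.

*Case 2: $|Z|<k/8$.* The set $W=Z\cup F_A(\tau_A)$ has fewer than $k/4$ vertices. By Lemma 3.3, there are more than $3k/4$ *good* inputs and more than $3k/4$ *good* outputs such that every good input reaches every good output in $A-W$.

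Take any input-output path in $A-W$. None of its vertices is present at time $\tau_A$, since the last present vertex along the path would lie in $F_A(\tau_A)$. The path also avoids $Z$, so none of its vertices is a peak. The peak of the corresponding $A$-path must therefore be its vertex in $p^z$.

At least $k/2$ vertices of $p^z$ are eliminated no later than the median of $p^z$. At least $k/4$ of them are matched to good inputs; let $u$ be one of these. Similarly, at least $k/4$ vertices $w\in q^z$ are matched to good outputs and are eliminated no earlier than the median of $q^z$.

Since $p\prec_z q$, the vertex $w$ is present when $u$ is eliminated. By the preceding argument about peaks, the interior of some path from $u$ to $w$ is gone by then. Hence $(s,u,w)$ is a multiplication for every source $s$. This gives at least $k^3/16$ multiplications in $S\times p^z\times q^z$. ∎

**Proof of Theorem 3.1.** For fixed $k$, the DAG $D$ is computable in polynomial time and has $k$ sources and $k$ sinks. Let $c_1$ be an absolute constant such that both costs in Claim 3.4 are at most $c_1rk^6$. A satisfiable instance gives $\mathrm{OPT}(D)\le c_1rk^6$.

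Suppose the instance is far from satisfiable, and take any anchored sequence of $D_0$. Every order $\prec_z$ is admissible. Claim 3.5 therefore applies to at least $\delta rk^4$ pairs $(\gamma,z)$.

A multiplication involving both $A_\gamma^z$ and $B_\gamma^z$ determines $\gamma$ and all four coordinates of $z$. A multiplication of either of the other two forms determines a pair of items of different colors, and hence also determines $z$. By property (2), that pair belongs to at most five constraints. Each multiplication is thus counted at most five times.

Subtracting the cost of the anchors, we obtain
$$\mathrm{OPT}(D)\ge\frac{\delta rk^7}{320}-c_1rk^6.$$
Put $c=\delta/(640c_1)$. If $ck\ge1$, the right side is at least $ck\cdot c_1rk^6$. An algorithm with ratio less than $ck$ would then distinguish the two cases of Lemma 3.2. If $ck<1$, no algorithm has such a ratio. ∎

### A.3 Proofs for Section 4

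**Proof of Lemma 4.1.** By the path rule, each multiplication of the sequence induced on a copy of $H$ is also a multiplication in the blow-up. Fix three vertices whose blocks together carry at least $5h$ coordinates. They are all selected by at most an $N^{-5}$ fraction of the assignments $\omega$. Every $\omega$ selects some multiplication of this kind, so there are at least $N^5$ of them. The argument for edges is the same, with pairs in place of triples. ∎

**Proof of Claim 4.2.** Initially, each of the $N$ vertices of $p_0$ has $N$ in-neighbors and $O(rN^2)$ out-neighbors. The anchor $q_0$ is symmetric and is unaffected by the elimination of $p_0$. The anchors therefore cost $O(rN^4)$.

Suppose an admissible order satisfies all constraints. Define left and right constraints as in the proof of Claim 3.4. Eliminate whole blocks, taking the items in this order, and for each constraint proceed as follows.

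- Directly after $q$, eliminate $A_h,\dots,A_0$, followed by $a$ if the constraint is left.
- Directly after $p'$, eliminate $B_h,\dots,B_0$, followed by $b$ if the constraint is right.
- Eliminate the remaining one of $a,b$ at the very end.

The sequence is anchored by property (3). We bound its cost block by block.

Each of the $N^3$ vertices of $A_j$ has two in-neighbors at its turn, and its out-neighbors lie in the block of $t$. The block $A_j$ thus costs at most $2N^4$.

For a left constraint, $a$ is eliminated while $p$ and $b$ are present. Each of its $N^2$ vertices has one in-neighbor and at most $N^2+N$ out-neighbors. For a right constraint, the only neighbors of $a$ at its turn lie in the blocks of $s$ and $t$. In both cases $a$ costs $O(N^4)$.

Each of the $N$ vertices of an item $y\in P$ has $N$ in-neighbors. Outside the block of $t$, it has at most $N^2$ out-neighbors for each constraint containing $y$. These lie in $a$ or $b$ if $y=p$. If $y=p'$, they lie in the intact block $B_h$ and agree with the vertex on $x_{p'}$.

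The blocks $B_j$ and $b$ and the items in $Q$ are symmetric. The total cost is $O(rhN^4)$.

For the lower bound, consider a total sequence of $H$ with no heavy multiplication, and write $<$ for its order. We show that it satisfies every constraint $\gamma=(p,q,p',q')$. On any source-sink path, the last internal node to be eliminated forms a multiplication with the two ends.

Apply this first to the path $s_\gamma,A_0,\dots,A_h,q,t$. The triple $(s_\gamma,q,t)$ would be heavy, so $q<A_j$ for some $j$.

Next apply it to $s,p,a,A_0,\dots,A_h,q,t$. Every triple $(s,A_j,t)$ would be heavy, and $q$ is not last. The last node is therefore $p$ or $a$, so
$$q<p\ \text{ or }\ q<a,\qquad\text{and symmetrically}\qquad p'<q'\ \text{ or }\ p'<b.$$

Suppose that both $p<a$ and $q'<b$. Then $(s,a,b)$ is a multiplication if $a<b$, and $(a,b,t)$ is one if $b<a$. Both are heavy. Hence $a<p$ or $b<q'$, and it follows that $q<p$ or $p'<q'$.

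An anchored sequence of $D_0$ induces an admissible order of the items for every $\omega$. If the instance is not satisfiable, each induced sequence thus has a heavy multiplication. Lemma 4.1 completes the proof. ∎

**Proof of Theorem 4.3.** Fix an integer $d\ge2$, and choose $N=2^h$ with $r^d\le N<2r^d$. The reduction runs in polynomial time and gives $n\le N^{3+1/d+o(1)}$.

By Claim 4.2, $\mathrm{OPT}(D)$ is $O(rhN^4)$ for satisfiable instances and at least $N^5-O(rN^4)$ otherwise. The ratio between these bounds is at least $N^{1-1/d-o(1)}$. Choose $d$ with
$$\frac{1-1/d}{3+1/d}>\frac13-\varepsilon.$$
The ratio then exceeds $n^{1/3-\varepsilon}$ for all sufficiently large $r$. Smaller instances can be solved directly. ∎

**Proof of Claim 4.4.** Call a node *kept* if it is not eliminated. Sources and sinks are always kept.

Suppose first that some set of eliminations leaves no heavy edge in $H$. Three facts follow from the path rule.

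1. At least one of $A_\lambda,A'_\lambda$ is kept, since otherwise $(s_\lambda,t_\lambda)$ is a heavy edge. Likewise, at least one of $B_\lambda,B'_\lambda$ is kept.
2. No cross edge has both ends kept.
3. No guarded triple $(A_\lambda,Y,B_\nu)$ is entirely kept. Otherwise $(G,B_\nu)$ is a heavy edge if $G$ is kept, and $(A_\lambda,Y)$ is a heavy edge if it is not.

If $A_\lambda$ is kept, then $B'_\lambda$ is eliminated by fact 2, and $B_{\neg\lambda}$ is eliminated by fact 3. By fact 1, both $B_\lambda$ and $B'_{\neg\lambda}$ are then kept.

For each variable $x$, at least one of $A_x,A_{\neg x}$ is kept. Otherwise $A'_x$ and $A'_{\neg x}$ are both kept, and their cross edges force both $B_x$ and $B'_x$ to be eliminated. This contradicts fact 1.

For each variable, make true a literal $\lambda$ for which $A_\lambda$ is kept. If a clause $\lambda_1\vee\lambda_2\vee\lambda_3$ were false, then $A_{\neg\lambda_1}$, $B'_{\lambda_2}$ and $B_{\neg\lambda_3}$ would all be kept, contradicting fact 3. The formula is therefore satisfiable. For an unsatisfiable formula, Lemma 4.1 now gives the lower bound $N^5$.

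Conversely, fix a satisfying assignment. Keep the blocks $A_\lambda,B_\lambda$ when $\lambda$ is true, and $A'_\lambda,B'_\lambda$ when it is false. Keep the guard $G$ of $(A_\lambda,Y,B_\nu)$ exactly when $B_\nu$ is not kept. Eliminate all other internal blocks.

Every remaining edge comes from a path of $H$ with kept ends and eliminated interior. A path of $H$ uses at most one cross edge or guard, so there are $O(r)$ such paths. If the ends of a path carry $i$ and $j$ words, and $g$ words are common to all its nodes, then it contributes at most $N^{i+j-g}$ edges. We check that $i+j-g\le4$ in every case.

*Paths with no cross edge or guard.* Along $s_\lambda\to A_\lambda\to A'_\lambda\to t_\lambda$, the pairs of ends are $(s_\lambda,A_\lambda)$ and $(A_\lambda,t_\lambda)$, or $(s_\lambda,A'_\lambda)$ and $(A'_\lambda,t_\lambda)$. Their exponents are $3,4,4,4$. The path through $B'_\lambda$ and $B_\lambda$ is symmetric.

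*Paths with a cross edge.* The ends are as follows.

| Cross edge | $\lambda$ true | $\lambda$ false |
|---|---|---|
| $A_\lambda\to B'_\lambda$ | $(A_\lambda,B_\lambda)$ | $(s_\lambda,B'_\lambda)$ |
| $A'_\lambda\to B_\lambda$ | $(A_\lambda,B_\lambda)$ | $(A'_\lambda,t'_\lambda)$ |
| $A'_\lambda\to B'_{\neg\lambda}$ | $(A_\lambda,B'_{\neg\lambda})$ | $(A'_\lambda,B_{\neg\lambda})$ |

In the first two rows $i+j=4$. In the last row $i+j=5$, and $e_\lambda$ is common to the whole path.

*Paths with a kept guard $G$.* A path into $G$ starts at $s_\lambda$, or at $A_\lambda$, which shares $u_\lambda$ with $G$. A path out of $G$ ends at $t'_\nu$, at $Y$, or at $B_{\lambda_2}$ when $Y=B'_{\lambda_2}$ is eliminated. In the last two cases, two words are common to the whole path. All exponents are at most $4$.

*Paths through an eliminated guard.* Such a path starts at $s_\lambda$ or $A_\lambda$, and ends at $Y$ or at a node with two words. Thus $i+j\le4$ unless the ends are $A_\lambda$ and $Y$. In that case the entire guarded triple is kept, because the guard is eliminated only when $B_\nu$ is kept. This would make a literal and its negation both true, or make a clause false.

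The remaining graph therefore has $O(rN^4)$ edges. ∎

**Proof of Theorem 4.5.** Choose $N$ as in the proof of Theorem 4.3. Then $n\le N^{4+1/d+o(1)}$, and the ratio between the bounds in Claim 4.4 is at least $N^{1-1/d-o(1)}$. Take $d$ with $(1-1/d)/(4+1/d)>1/4-\varepsilon$. An $n^{1/4-\varepsilon}$-approximation would then decide 3-SAT in polynomial time. ∎
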